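# Almost-Sure Verdicts for Data-aware Temporal Properties: A Dichotomy for Generic Random Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

An anticipatory monitor reports whether a property can still be satisfied, but not whether a permanent violation is to be expected. We study the probability of this verdict when the database grows at random and the monitored agent follows fixed rules over finitely many variables. We consider quantifier-free LTL$_f$ modulo a locally finite theory that has a model completion and decidable satisfiability, so that monitoring itself is solvable. The random source is assumed *generic*: whether a query can match the next record is determined, effectively, by quantifier-free facts about its parameters.

We classify all such sources. If queries with positive selectivity below $\theta$ arise with probability at least polynomial in $\theta$, then almost-sure violation is $\Pi^0_2$-hard and the probability of violation cannot be approximated. In every other case, almost-sure violation is decided by a finite coreachability computation. For instance, equality tests on one Zipf-distributed key already cause undecidability. A random relation with Gaussian weights gives a decidable problem under the logistic link and an undecidable one under the probit link. We also characterize the countable models of the model completion on which some full-support distribution has a decidable problem.

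## 1 Introduction

Runtime verification checks the executions of a system against a temporal property. Gianola, Montali and Winkler [2026] developed *anticipatory* monitors for properties that refer to a database. Their monitors consider all continuations of the current trace, where a continuation may extend the database with new records. They show that monitoring is solvable over acyclic schemas, also with order comparisons, and over locally finite theories with a model completion.

The verdicts of such a monitor concern what is possible. A principal who delegates a task to an agent will also want to know what is likely: *if new records arrive at random, what is the probability that the monitor eventually reports a permanent violation?* For propositional properties and independent inputs, the monitor is a finite Markov chain, and the question is routine. Data-aware monitors also have finite abstractions, but these can be misleading.

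**Example 1.** The buyer agent of Gianola et al. receives a ticket offer $t$ at each instant and keeps the cheapest ticket so far in a bookmark $b$. Let all offers be for the desired concert, with independent prices uniform in $[0,1]$. The property
$$\mathsf X_w\mathsf G\,(b\neq t\ \vee\ \mathsf X_w\, b\neq t)$$
forbids changing the bookmark twice in a row. At any time, the next two offers violate it with positive probability. In a finite Markov chain, a violation would therefore be almost sure.

In fact its probability is $1-1/e$. The gaps between record lows are distributed like the cycle lengths of a random permutation [Rényi, 1962], and the probability of having no fixed point tends to $1/e$.

One might suspect that the order on prices is to blame, or that the behaviour can be predicted from the theory. Neither is the case.

**Example 2.** Let offers carry no prices, but let some pairs of offers be in conflict. Offer $i$ has a hidden standard normal weight $X_i$, and offers $i,j$ conflict with probability $W(X_i+X_j)$. Two common choices for $W$ are the logistic function and the normal distribution function (the probit link).

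The theory, the monitors and the finite behaviours of positive probability are the same for both choices. Yet almost-sure violation is decidable for the first and undecidable for the second (Cor. 15).

Our contributions are as follows. (1) We define the risk of a permanent violation for finite-memory agents over randomly growing databases. (2) For quantifier-free properties over theories satisfying Assumptions 3, we give a necessary and sufficient condition on a generic source for almost-sure violation to be decidable (Thm. 10). When it fails, the risk cannot even be approximated. (3) We evaluate the condition for keys and for random relations. (4) We show that a countable model of the model completion carries a decidable full-support distribution exactly if it has a finite witness property (Thm. 16).

**Related work.** Anticipatory monitoring with data is studied in [Felli et al., 2023; Gianola et al., 2026; Winkler et al., 2026], without probabilities. Our finite abstraction follows these works and [Bojańczyk et al., 2013]. Our agents are deterministic register automata [Kaminski and Francez, 1994] over a theory.

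The decidable half of our result establishes *decisiveness*, a notion due to Abdulla et al. [2007], whose approximation scheme we use. Bouyer et al. [2020] give a general sufficient condition for decisiveness: an attractor on which positive reachability probabilities are bounded below. Our condition concerns the data source alone, and it is also necessary.

Almost-sure termination is $\Pi^0_2$-complete for programs with arithmetic [Kaminski and Katoen, 2015]. Our agents have no arithmetic and must obtain counters from the distribution. Comparing quantities by racing rare events goes back to Freivalds [1981]. Simulations with summable errors, and recovery from errors, are known for chemical reaction networks [Soloveichik et al., 2008; Cummings et al., 2016]. The new difficulty here is to make one construction work for *every* source on the undecidable side, however irregular its distribution.

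## 2 Preliminaries

**Properties and monitoring.** We follow [Gianola et al., 2026]. Fix a finite multi-sorted signature $\Sigma$ and a $\Sigma$-theory $\mathcal T$. A *property* is an LTL$_f$ formula whose atoms are $\Sigma$-atoms over variables $v\in V$ and their previous values $\lhd v$. Atoms containing $\lhd$ are false at the first instant.

A *trace* $\tau$ consists of a model $M$ of $\mathcal T$ and a finite sequence of assignments of $V$ in $M$. An *extension* of $\tau$ embeds $M$ in another model and appends assignments. The monitoring state of $\psi$ after $\tau$ is PV, *permanent violation*, if neither $\tau$ nor any extension satisfies $\psi$. Permanent satisfaction is PV for the negated property, so it needs no separate treatment.

**Assumptions 3.**

(a) $\mathcal T$ is universal, and $\mathcal T$-satisfiability of existential formulas is decidable.

(b) $\mathcal T$ has a model completion $\mathcal T^*\supseteq\mathcal T$: every model of $\mathcal T$ embeds in a model of $\mathcal T^*$, and $\mathcal T^*$ has quantifier elimination.

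(c) $\mathcal T$ is locally finite: over finitely many variables there are finitely many terms, up to equality in $\mathcal T$.

This is the setting of criteria I–III of Gianola et al., where for monotonicity constraints we view the numbers as a linear order with finitely many named constants.

From now on, formulas are quantifier-free unless stated otherwise. The *type* of a tuple is the set of formulas it satisfies. By (c), there are finitely many types in given variables, and by (a) they can be listed.

**Markets.** Fix a sort of *offers*, with a constant $\mathtt{undef}$.

**Definition 4.** A *market* is a random model of $\mathcal T$ with a sequence of offers $t_1,t_2,\dots$, generated as follows. There are independent uniform *seeds* $\xi_I\in[0,1]$, one for each finite nonempty set $I$ of positive integers. For $k\ge0$ and $i_1<\dots<i_k$, the type of $(t_{i_1},\dots,t_{i_k})$ is a Borel function, depending only on $k$, of the seeds $\xi_I$ with $I\subseteq\{i_1,\dots,i_k\}$.

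The market is *computable* if the probabilities of the types of $(t_1,\dots,t_n)$ are uniformly computable reals.

This is the Aldous–Hoover form of a random structure [Kallenberg, 2005]. Independent sampling from a fixed catalogue uses only the seeds $\xi_{\{i\}}$. Ex. 2 also uses $\xi_{\{i,j\}}$ to decide conflicts.

Let $\mathcal F_n$ be generated by the seeds $\xi_I$ with $I\subseteq\{1,\dots,n\}$. For a tuple $\bar a$ with entries among $\mathtt{undef},t_1,\dots,t_n$, the *selectivity* of the query $\varphi(\bar a,y)$ is
$$\mathrm{sel}_\varphi(\bar a)=\Pr[\varphi(\bar a,t_{n+1})\mid\mathcal F_n].$$
It depends only on the seeds of the offers in $\bar a$, and not on $n$.

**Definition 5.** A market is *generic* if for each formula $\varphi(\bar x,y)$ one can compute a formula $\varphi^+(\bar x)$ such that almost surely, for all such $\bar a$, we have $\mathrm{sel}_\varphi(\bar a)>0$ iff $\varphi^+(\bar a)$ holds.

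Genericity is the probabilistic counterpart of quantifier elimination. For example, sample offers independently from a countable model of $\mathcal T^*$, giving each element of the offer sort positive probability. Then $\varphi^+$ is the quantifier-free equivalent of $\exists y.\varphi$, namely the disjunction of the types of $\bar x$ that are $\mathcal T$-consistent with $\varphi$.

**Agents.** An *agent* has an offer variable $t$, *bookmarks* $b_1,\dots,b_d$ of the offer sort, and a *status* $s$. The status takes finitely many values, named by distinct constants of a separate sort.

At instant $0$, the status has a fixed value and all other variables are $\mathtt{undef}$. At instant $n\geq1$, we have $t=t_n$. From $\lhd s$ and the type of $(\lhd b_1,\dots,\lhd b_d,t)$, a finite table determines the new status and assigns to each bookmark one of $t,\lhd b_1,\dots,\lhd b_d$. The buyer of Ex. 1 is such an agent.

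Let $\alpha_n$ be the assignment at instant $n$. Let $\tau_n$ be the trace $\alpha_0,\dots,\alpha_n$ over the database generated by $t_1,\dots,t_n$. Then $\tau_{n+1}$ is an extension of $\tau_n$.

**Definition 6.** A *scenario* is an agent together with a property $\psi$ over its variables. Its *risk* is the probability that $\psi$ has state PV after some $\tau_n$. For a fixed market, *almost-sure violation* is the problem of deciding whether a given scenario has risk $1$.

## 3 Automata for Scenarios

We first put the finite abstraction behind the monitor in the form that we need.

**Lemma 7.** *From a scenario one can compute a finite set $Z$, an initial state $z_0$ and a set of* bad *states, such that each $\tau_n$ has a state $z_n\in Z$ with the following properties.*

1. *$z_n$ determines the type of $\alpha_n$.*
2. *$z_{n+1}$ is a computable function of $z_n$ and the type of $(\alpha_n,t_{n+1})$.*
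3. *The monitoring state after $\tau_n$ is PV iff $z_n$ is bad.*

*Proof.* Take a deterministic automaton for $\psi$, read propositionally over its atoms [De Giacomo and Vardi, 2013]. A state in $Z$ pairs an automaton state with the type of the last assignment. This gives (1) and (2).

Let $p(\bar x,\bar y)$ be a $\mathcal T$-consistent type that extends the type of an assignment $\alpha$ in $M$. Embed $M$ in a model of $\mathcal T^*$. By quantifier elimination, the truth of $\exists\bar y.\,p(\alpha,\bar y)$ there depends only on the type of $\alpha$, so it is true. Hence the steps available in extensions are exactly the consistent types. Call a state bad if no sequence of zero or more such steps reaches an accepting automaton state. This gives (3). ∎

Now let the market be generic. For $z,z'\in Z$, let $\varphi_{z,z'}(\bar x,y)$ express that offer $y$ leads from $z$ to $z'$, where $\bar x$ stands for the current values of $t,b_1,\dots,b_d$. The *scenario graph* has an edge $z\to z'$ if $\varphi^+_{z,z'}$ holds in the type given by $z$.

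A state is *safe* if it has no path, even an empty one, to a bad state. The other states are found by backward search, as in the coreachability graphs of Gianola et al., with $\varphi^+$ in place of quantifier elimination.

**Lemma 8.** *Almost surely $z_0z_1\cdots$ is a path of the scenario graph. Every finite path from $z_0$ is followed with positive probability.*

*Proof.* By genericity, almost surely $\Pr[z_{n+1}=z'\mid\mathcal F_n]>0$ iff $z_n\to z'$. Both claims follow by induction on $n$. ∎

## 4 The Dichotomy

Whether the scenario graph can be trusted depends on how easy it is to come across a very selective query. Let $B_k$ be the least positive selectivity of a query with parameters $t_1,\dots,t_k$, and put
$$G_k(\theta)=\Pr[B_k<\theta].$$

**Definition 9.** A market is *heavy* if there are positive integers $k,L$ such that $G_k(\theta)\ge\theta^L$ for all $\theta\in(0,\frac12]$. Otherwise it is *light*.

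Since $G_k$ is monotone and $L$ may be increased, it is equivalent to require the inequality only for small $\theta$, or only up to a constant factor.

**Theorem 10.** *Let $\mathcal T$ satisfy Assumptions 3, and fix a generic market.*

1. *If the market is light, a scenario has risk $1$ iff no safe state is reachable in its scenario graph. So almost-sure violation is decidable. If the market is also computable, the risk can be computed to any precision.*
2. *If the market is heavy, almost-sure violation is $\Pi^0_2$-hard. Moreover, for every $\varepsilon\in(0,1)$, no algorithm distinguishes risk $1$ from risk at most $\varepsilon$. Both claims hold for the property $\mathsf G(s\ne\mathtt{err})$ and agents with $11k$ bookmarks, with $k$ as in Def. 9.*

For computable heavy markets the problem is $\Pi^0_2$-complete. Indeed, the risk is $1$ iff for all $j$ there is an $n$ such that $z_n$ is bad with probability greater than $1-1/j$.

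### Light markets

Selectivities in a light market need not be bounded below. We show that there are nevertheless time scales at which the run is decided before it meets a very selective query.

*Proof of Thm. 10(1).* Call a state *open* if it is neither bad nor safe. We first show that the run almost surely leaves the open states. Let $h=|Z|$ and $m=d+1$. Given an integer $a\ge1$, lightness provides $\theta\le\frac12$ with
$$G_m(\theta)<\theta^{m(h+a)+a}.$$
Call instant $n$ *typical* if every query with at most $m$ parameters among $t_1,\dots,t_n$ has selectivity $0$ or at least $\theta$. This event is $\mathcal F_n$-measurable, and it implies that all earlier instants are typical. It fails with probability at most $(n+1)^mG_m(\theta)$.

Let $E_n$ be the event that $n$ is typical and $z_0,\dots,z_n$ are open. On $E_n$, choose a path of length at most $h$ from $z_n$ to a bad state. While instants remain typical, each successive edge of this path is taken with conditional probability at least $\theta$. So with probability at least $\theta^h$, the path is completed or an atypical instant occurs. Thus $\Pr[E_{n+h}]\le(1-\theta^h)\Pr[E_n]$.

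Put $N=\lceil\theta^{-h-a}\rceil$. The probability that $z_0,\dots,z_{hN}$ are all open is at most
$$(1-\theta^h)^N+(hN+1)^mG_m(\theta)\ \le\ e^{-2^a}+(3h)^m2^{-a}.$$
As $a$ is arbitrary, the run almost surely reaches a bad or a safe state.

If no safe state is reachable, the risk is therefore $1$. Otherwise, by Lem. 8, a safe state is reached with positive probability, and almost surely no bad state follows it. No bad state precedes it either, since PV persists under extensions. Hence the risk is below $1$.

Finally, the risk lies between $\Pr[z_n\text{ is bad}]$ and $1-\Pr[z_n\text{ is safe}]$, and the difference tends to $0$. In a computable market both bounds are computable. ∎

### Heavy markets

We describe agents as programs with finite control. Instructions that need no offer simply ignore one.

Fix $k$ as in Def. 9, and a finite list of all formulas $\varphi(x_1,\dots,x_k,y)$ up to equivalence. A *coin* $v$ is a query $\varphi(\bar a,y)$ with positive selectivity $\beta_v$. It is stored in a *slot* of $k$ bookmarks, with $\varphi$ recorded in the status. An agent has three basic operations.

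- **Hit**$(v)$ tests the next offer against $v$. Given the past, it succeeds with probability $\beta_v$.
- **Toss** tests a fixed formula on $k+1$ fresh offers, and succeeds with a fixed probability in $(0,1)$. Such a formula exists because $G_k(\frac12)>0$.
- **Draw** uses Toss to pick $\varphi$ from the list, each with positive probability, and stores $k$ fresh offers $\bar a$. If $\varphi^+(\bar a)$ holds, it returns this coin. Otherwise it starts again.

The selectivity $\beta$ of a drawn coin is independent of the past. Let $F(\theta)=\Pr[\beta<\theta]$. Then $F\ge cG_k$ for a constant $c>0$. After increasing $L$, we thus have
$$F(\theta)\ge\theta^L\qquad(0<\theta\le\tfrac12).\tag{1}$$

We use nothing else about the market. In particular, $F$ may have enormous gaps, so we cannot hope to find a coin of prescribed selectivity. Instead we measure coins on a scale adapted to $F$. The next two lemmas are proved in the appendix.

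**Lemma 11.** *There are a rank $r(v)\in\mathbb N$ depending only on $\beta_v$, constants $C\ge1$ and $\rho<1$, and almost surely terminating procedures* Next *and* Rarer *such that for all coins $v,w$:*

1. $\mathbb E[2^{-r(\mathrm{Next}(v))}]\le\rho\,2^{-r(v)}$.
2. $\mathbb E[2^{r(\mathrm{Next}(v))/2}]\le C\,2^{r(v)/2}$ *and* $\mathbb E[2^{r(\mathrm{Draw})/2}]\le C$.
3. *If $|r(w)-r(v)|\ge2$, then* $\mathrm{Rarer}(w,v)$ *returns the truth value of $r(w)>r(v)$, except with probability at most $2^{-\max(r(v),r(w))}$.*

Applying Next $n$ times thus yields, with high probability, a rank within a constant factor of $n$. This is too crude for counting, but it is enough for approximate squaring.

**Lemma 12.** *There are constants $K\ge2$ and $C'$ such that for every integer $R\ge1$ there is an almost surely terminating procedure* Square*, using four auxiliary slots, with the following properties.*

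1. *For every input, the output has rank at least $R$, except with probability at most $2^{-R}$.*
2. *If the input has rank $r\ge R$, the output has rank in $[r^2/K,\,Kr^2]$, except with probability at most $C'/r$.*

*Proof of Thm. 10(2).* Take $R\ge K^{24}$, and let logarithms be binary. Call a squaring *successful* if its input has rank at least $R$ and its output satisfies the bounds in Lem. 12(2). The *height* of a coin is $\log\log r(v)$.

*Heights count squarings.* A successful squaring changes $\lambda=\log r$ to a value within $\log K$ of $2\lambda$. So the height increases by $1$, up to an error of at most $(\log K)/\lambda$. Also, $\lambda$ grows by a factor of at least $3/2$, and the rank at least doubles. Along any sequence of successful squarings, the total error in height is therefore at most
$$3\log K/\log R\le\tfrac18.\tag{2}$$

*Counters.* We use seven slots: a *base* and six counters. Each counter instruction is executed in one *round*, as follows.

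| Instruction | Round |
|---|---|
| increment $c$ | square $c$ three times, and the other six slots once |
| decrement $c$ | square $c$ once, and the other six slots three times |
| $c:=0$, or $c:=c'$ | copy the base, or $c'$, to $c$; then square all slots once |
| test $c>0$ | evaluate $\mathrm{Rarer}(c,\mathrm{Square}(\mathit{base}))$; then square all slots once |

A round is *good* if it starts with all seven ranks at least $R$, all its squarings are successful, and its test, if any, is answered correctly whenever the two ranks differ by at least $2$.

Consider any stretch of good rounds. Give each slot a *nominal height*: it equals the true height at the start of the stretch, increases by $1$ with each squaring, and is copied along with the coin. By (2), nominal and true heights differ by at most $\frac18$.

Define the *value* of $c$ as half the difference between the nominal heights of $c$ and the base. This is a real number, and increments, decrements and assignments act on it exactly as intended. In a test on a counter of value $x$, the two heights being compared differ by $2x-1$, up to an error of $\frac14$. Coins of rank at least $R$ whose heights differ by at least $\frac34$ have ranks differing by at least $2$. So the test returns true if $x\ge1$, and false if $x\le0$.

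*Errors.* Suppose a round starts with least rank $r\ge R$. It makes at most $19$ squarings, so it is good except with probability at most $C''/r$, where $C''=19C'+1$. A good round at least doubles the least rank. Hence this round and all later ones are good, except with probability at most $2C''/R$.

By Lem. 12(1), *any* round ends with all ranks at least $R$, except with probability at most $7\cdot2^{-R}$. Choose $R$ so large that $7\cdot2^{-R}+2C''/R\le\varepsilon$. Then for every $j$, and every history up to the start of round $j$,
$$\Pr[\text{all rounds after the }j\text{th are good}\mid\text{history}]\ge1-\varepsilon.\tag{3}$$
The event that all but finitely many rounds are good thus has conditional probability at least $1-\varepsilon$ at every stage. By Lévy's zero–one law, it has probability $1$.

*The reduction.* Let $\mathcal C$ be a Minsky machine with counters $c_1,c_2,c_3$ and input in $c_1$. Such machines simulate Turing machines [Minsky, 1967], so deciding whether $\mathcal C$ halts on all inputs is $\Pi^0_2$-hard. The agent fills the seven slots by Draw, performs one round that just squares them all, and then runs this program.

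```
inp := 0; max := 0
while Toss do increment inp
forever do
    c1 := 0; c2 := 0; c3 := 0
    while inp > 0 do { decrement inp; increment c1 }
    inp := c1
    increment max; fuel := max
    reset C to its first instruction
    while fuel > 0 do
        decrement fuel; execute one instruction of C
        if C has halted then enter status err and stop
```

The agent uses eleven slots and is computable from $\mathcal C$. The property $\mathsf G(s\ne\mathtt{err})$ has state PV exactly when $\mathtt{err}$ has occurred.

Suppose $\mathcal C$ halts on all inputs. Almost surely the initial loop ends and, unless $\mathtt{err}$ has occurred, only good rounds remain from some point on. At that point the counters may have arbitrary real values. Each inner loop still terminates, because its counter decreases by $1$ per iteration. So a new pass of the outer loop begins.

In this pass, $c_1$ and then $\mathit{inp}$ receive some natural number $n$. Every later pass reproduces the same $n$, and simulates $\mathcal C$ faithfully on $n$ until it halts or at least $\mathit{max}-1$ steps have been made. Since $\mathit{max}$ increases with each pass, $\mathtt{err}$ is reached. The risk is $1$.

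Conversely, the initial loop selects each input $n$ with positive probability. Its tosses are independent of the other random choices, so (3) also holds conditionally on $n$. Taking $j=1$, the whole simulation is faithful with conditional probability at least $1-\varepsilon$. Hence the risk is below $1$ if $\mathcal C$ diverges on some input. This proves $\Pi^0_2$-hardness.

If $\mathcal C$ diverges on all inputs, the risk is at most $\varepsilon$. For machines that ignore their input, distinguishing risk $1$ from risk at most $\varepsilon$ would therefore solve the halting problem. ∎

## 5 Solvability Criteria

Thm. 10 reduces decidability to a tail estimate. We now carry out this estimate for three kinds of markets.

**I. Keys.** Let offers be pairwise distinct tickets, with a single function $\mathit{con}\colon\mathit{Ticket}\to\mathit{Concert}$, finitely many constants, and no predicate except equality. Concerts are drawn independently from a discrete distribution with probabilities $p_1\ge p_2\ge\dots>0$. Let
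$$H(\theta)=\sum_{p_n<\theta}p_n .$$

**Corollary 13.** *In this market, almost-sure violation is undecidable iff there is an $L$ with $H(\theta)\ge\theta^L$ for all small $\theta$.*

*Proof.* The next ticket is new. Its concert is that of an offer among the parameters, or is named by a ground term, or is neither. The first case has positive probability. The second has a fixed probability for each ground term. The third has probability bounded below by a positive constant depending on the number $k$ of parameters. So the market is generic, and $H(\theta)\le G_k(\theta)\le kH(\theta)$ for small $\theta$. ∎

**Example 14.** The condition holds if $p_{n+1}\ge p_n^L$ for all large $n$: consider the last $n$ with $p_n\ge\theta$. So the problem is undecidable for Zipf, geometric and Poisson distributions, and even for $p_n\propto2^{-2^n}$. It is decidable for $p_n\propto2^{-n!}$, since then $H(p_n)\le2p_{n+1}=o(p_n^L)$ for every $L$.

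**II. Relations.** Let $\mathcal T$ be the theory of undirected graphs, and consider the markets of Ex. 2. Offers are distinct, the weights are independent, conflicts are independent given the weights, and $\mathtt{undef}$ has no conflicts. Every pattern of conflicts with earlier offers has positive selectivity. So both markets are generic, with the same map $\varphi\mapsto\varphi^+$.

**Corollary 15.** *Almost-sure violation is decidable for $W(u)=1/(1+e^{-u})$. It is $\Pi^0_2$-hard for the standard normal distribution function $W=\Phi$.*

*Proof.* For the logistic function, both $W(u)$ and $1-W(u)$ are at least $e^{-|u|}/2$. Considering only new offers with weight in $[-1,1]$ gives $B_k\ge c_k\exp(-\sum_{i\le k}|X_i|)$ for a constant $c_k>0$. Hence, for $\theta<c_k$,
$$G_k(\theta)\le2k\exp\!\Big(-\frac{\ln^2(c_k/\theta)}{2k^2}\Big).$$
This is $o(\theta^L)$ for every $L$, so the market is light.

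For $W=\Phi$, the query "$y$ conflicts with $t_1$" has selectivity $\Phi(X_1/\sqrt2)$. With $a=\Phi^{-1}(\theta)$, we get
$$G_1(\theta)\ge\Phi(\sqrt2\,a)=\Pr[X_1+X_2<2a]\ge\theta^2 .$$
So the market is heavy. ∎

**III. Model completions.** Finally, we ask when the database structure alone forces undecidability. Let $A$ be a countable model of $\mathcal T^*$ with infinitely many offers. A *full-support market* on $A$ samples offers independently, each with positive probability. Such markets are generic, as noted after Def. 5.

A finite set $S$ of offers is a *$k$-witness set* if, for all $\bar a\in S^k$, every query $\varphi(\bar a,y)$ satisfied by an offer of $A$ is satisfied by one in $S$. We say that $A$ has the *finite witness property* if, for each $k$, every finite set of offers is contained in a $k$-witness set.

**Theorem 16.** *Let $\mathcal T$ satisfy Assumptions 3, and let $A$ be as above. Almost-sure violation is undecidable for some full-support market on $A$. It is decidable for some full-support market on $A$ iff $A$ has the finite witness property.*

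The proof is in the appendix. For tickets with prices the property fails, because a finite set contains no ticket cheaper than its cheapest one. So *every* full-support market on such a model is undecidable. For graphs the property holds, since large random graphs satisfy the extension axioms [Fagin, 1976]. For triangle-free graphs, whether it holds is the finite model problem for the Henson graph, discussed by Cherlin [2011].

## 6 Conclusions

Under Assumptions 3, we have determined exactly which generic markets admit a decision procedure for almost-sure violation. Whenever any procedure exists, backward search in the finite scenario graph is one. In all other generic markets the risk cannot be approximated, although every single verdict of the monitor is computable.

We did not optimize the number of bookmarks, and the least number causing undecidability for a given market remains to be found. The dichotomy also leaves out markets that are not generic, where hidden information can determine whether a step is possible at all.

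## A Heavy Markets

### Proof of Lemma 11

*Ranks.* Let $J=3L+1$ and $\theta_1=2^{-J-5}$. Let $\theta_{j+1}\in(0,\theta_j^2)$ be a median of the selectivity $\beta$ of a drawn coin, conditioned on $\beta<\theta_j^2$. By (1), this event has positive probability. Then
$$\theta_j\le2^{-J-4-j},\qquad F(\theta_{j+1})\le\tfrac12F(\theta_j^2)\le\tfrac12F(\theta_j).$$
Define $r(v)$ as the number of $j\ge1$ with $\beta_v\le\theta_j$.

*Procedures.* A *race* alternates two experiments, with success probabilities $\gamma,\gamma'>0$, until one succeeds. The first experiment wins with probability $\gamma/(\gamma+(1-\gamma)\gamma')$. The denominator is at least $\max(\gamma,\gamma')$. So the first wins with probability at most $\gamma/\gamma'$, and the second with probability at most $\gamma'/\gamma$.

$\mathrm{Rarer}(w,v)$ races $\mathrm{Hit}(v)$ against $\mathrm{Hit}(w)$, and returns true if the former wins.

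$\mathrm{Next}(v)$ draws candidates $w$ into an auxiliary slot until one is accepted, and returns it. For each candidate it runs $J$ races of "three calls of $\mathrm{Hit}(v)$ all succeed" against $\mathrm{Hit}(w)$. It accepts $w$ if the former experiment wins all $J$ races.

The acceptance probability is nonincreasing in $\beta_w$. It is at least $2^{-J}$ if $\beta_w\le\beta_v^3$, and at most $\beta_v^J$ if $\beta_w\ge\beta_v^2$. So a candidate is accepted with overall probability
$$P_v\ge2^{-J}F(\beta_v^3)>0 .$$
The output $v'$ has the law of a drawn coin, reweighted by the acceptance probability divided by $P_v$. Let $j=r(v)$.

*Claim 1.* If $j=0$, then $\Pr[r(v')\ge1]\ge F(\theta_1)$, because the weights are nonincreasing. So $\mathbb E[2^{-r(v')}]\le1-F(\theta_1)/2$.

If $j\ge1$, then $\beta_v\le\theta_j$, and (1) gives
$$\Pr[\beta_{v'}\ge\theta_j^2]\le\beta_v^J/P_v\le2^J\beta_v\le2^{-j-4}.$$
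Conditioned on $\beta_{v'}<\theta_j^2$, we have $r(v')\ge j$. Under the same condition, $r(v')\ge j+1$ with probability at least $\frac12$, since $\theta_{j+1}$ is a median and the weights are nonincreasing. Thus
$$\mathbb E[2^{-r(v')}]\le\tfrac34\,2^{-j}+2^{-j-4}=\tfrac{13}{16}\,2^{-j}.$$
Take $\rho=\max(\frac{13}{16},\,1-F(\theta_1)/2)$.

*Claim 2.* From $\beta_v>\theta_{j+1}$ we get $\beta_v^3>\theta_{j+1}^4>\theta_{j+3}$, so $P_v\ge2^{-J}F(\theta_{j+3})$. For $i\ge0$ it follows that
$$\Pr[r(v')\ge j+4+i]\le F(\theta_{j+3+i})/P_v\le2^{J-i}.$$
Likewise, $\Pr[r(\mathrm{Draw})\ge2+i]\le F(\theta_{1+i})\le2^{-i}$. Summing these tails against $2^{i/2}$ gives a constant $C$.

*Claim 3.* Suppose $i=r(w)\ge r(v)+2$. Then $\beta_v>\theta_{i-1}$ and $\beta_w\le\theta_i<\theta_{i-1}^2$. The error probability is at most $\beta_w/\beta_v<\theta_{i-1}\le2^{-i}$. The other case is symmetric. ∎

### Proof of Lemma 12

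Fix an integer $\kappa\ge2$ with $\rho^\kappa\le\frac14$ and $C\le2^{\kappa/4}$. Let $w_0=\mathrm{Draw}$ and $w_{n+1}=\mathrm{Next}(w_n)$. Lem. 11 and Markov's inequality give
$$\Pr[r(w_n)\le x]\le2^{x-2n/\kappa},\qquad\Pr[r(w_n)\ge x]\le C\,2^{\kappa n/4-x/2}.\tag{4}$$

*Loops.* For a terminating program $Q$ that changes neither $v$ nor the auxiliary slot $w$, let $\mathrm{Loop}(v)\{Q\}$ be:

```
w := Draw
repeat { Q; w := Next(w) } until Rarer(w, v)
```

Let $N$ be the number of iterations, and let $r=r(v)$. For the analysis, continue the sequence $w_n$ and its tests beyond the end of the loop.

If $N>n$, the $n$th test returned false. For every integer $x\ge r+1$, Lem. 11(3) and (4) therefore give
$$\Pr[N>n]\le2^{x-2n/\kappa}+2^{-x}.$$
Taking $n=\kappa x$ and $x\to\infty$ shows that the loop terminates almost surely. For $r\ge1$, taking $n=\kappa r$ and $x=r+1$ gives $\Pr[N>\kappa r]\le3\cdot2^{-r}$.

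If $N<r/\kappa$, then for some $1\le n<r/\kappa$, either $r(w_n)\ge r-1$, or $r(w_n)\le r-2$ and the test erred. Thus
$$\Pr[N<r/\kappa]\le r\big(C\,2^{r/4-(r-1)/2}+2^{-r}\big)\le3Cr\,2^{-r/4}.$$
Together, for $r\ge1$, we have $r/\kappa\le N\le\kappa r$ except with probability at most $6Cr\,2^{-r/4}$.

*Squaring.* Define $\mathrm{Square}(v)$ as:

```
u := Draw
do κR times: u := Next(u)
Loop(v){ Loop(v){ u := Next(u) } }
return u
```

It needs one slot for $u$, one for each loop, and one for the candidates of Next. The coin $u$ does not influence the loops, and different calls use disjoint sets of fresh offers. So the total number $n$ of applications of Next to $u$ is independent of the random choices made in them, and (4) applies conditionally on $n$.

We always have $n\ge\kappa R$. Hence $\Pr[r(u)\le R]\le2^{-R}$, which is Claim 1.

Now let $r\ge R$. Except with probability at most $(1+\kappa r)\,6Cr\,2^{-r/4}$, the outer loop and all inner loops make between $r/\kappa$ and $\kappa r$ iterations. In that case
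$$r^2/\kappa^2\le n\le\kappa R+\kappa^2r^2\le2\kappa^2r^2 .$$
By (4), we have $n/\kappa\le r(u)\le\kappa n$ except with probability at most $2^{-n/\kappa}+C\,2^{-\kappa n/4}$. So $K=2\kappa^3$ works. The total error bound decays exponentially in $r$ and does not involve $R$. It is thus at most $C'/r$ for a constant $C'$, which is Claim 2. ∎

## B Solvability Criteria

### Proof of Theorem 16

Enumerate the offers of $A$, and give the $n$th one probability $2^{-n}$. The query $y=t_1$ shows that $G_1(\theta)\ge\theta/2$, so this market is heavy. By Thm. 10, it remains to prove that a light full-support market exists iff $A$ has the finite witness property.

$(\Leftarrow)$ Choose nonempty sets $S_1\subsetneq S_2\subsetneq\cdots$ that exhaust the offers, where $S_j$ is a $j$-witness set. Put $S_0=\emptyset$. Give each element of $S_j\setminus S_{j-1}$ weight $w_j$, where
$$w_1=1,\qquad w_{j+1}=(w_j/4)^j/|S_{j+1}|.$$
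The weight outside $S_j$ is at most $2(w_j/4)^j$. Normalize by the total weight $\Omega\ge1$.

Let $j\ge k$ and $t_1,\dots,t_k\in S_j$. Every satisfiable query with these parameters has a witness in $S_j$, so $B_k\ge w_j/\Omega$. Therefore
$$G_k(w_j/\Omega)\le2k(w_j/4)^j .$$
For fixed $k,L$ and large $j$, this is less than $(w_j/\Omega)^L$, and $w_j/\Omega\le\frac12$. So the market is light.

$(\Rightarrow)$ Fix a light full-support market, a number $k$ and a finite set $S'$ of offers. Let $D$ be the number of formulas $\varphi(x_1,\dots,x_k,y)$ up to equivalence. For an integer $a\ge2$, choose $\theta\le\frac12$ with $G_k(\theta)<\theta^{(k+1)a}$. Put
$$u=\theta^{-a}\ge2^a,\qquad N=\lceil u\rceil+k,\qquad S=\{t_1,\dots,t_N\}.$$

Consider the offers at any $k$ distinct indices. Except with probability $G_k(\theta)<u^{-k-1}$, every satisfiable query over them has selectivity at least $\theta$. The other $N-k$ offers are independent of them. They all miss a given such query with probability at most $e^{-\theta u}\le e^{-\sqrt u}$.

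So $S$ fails to be a $k$-witness set with probability at most
$$N^k\big(u^{-k-1}+De^{-\sqrt u}\big),$$
which tends to $0$ as $a\to\infty$. By full support, $\Pr[S'\subseteq S]$ tends to $1$. Hence some $k$-witness set contains $S'$. ∎
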